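\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of the Han--Li--Guo Theorem on Soft Control by a Shill Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can a single shill turn a whole flock? Han, Li and Guo considered $n$
agents that obey the noise-free Vicsek rule and start with headings in
$[0,\pi)$. Their shill jumps at every step to an agent of smallest heading
and displays that heading increased by a fixed $\beta\in(0,\pi)$, capped at
$\pi$. They proved that all headings tend to $\pi$. We give a shorter proof
under the same hypotheses. Among any $n+1$ consecutive times, the shill
visits some agent twice. One linear inequality, applied to that agent between
the two visits, bounds the increase of the smallest heading from below. The
same estimate gives an explicit geometric rate of convergence.
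\end{abstract}

\begin{IEEEkeywords}
Multi-agent System, Soft Control, Vicsek Model, Shill Agent, Pigeonhole
Principle
\end{IEEEkeywords}

\section{Introduction}

A flock can settle on a common direction although each bird responds only to
its neighbors. \emph{Soft control}, introduced by Han, Li and Guo \cite{HLG},
seeks to choose such collective behavior from outside while leaving the local
rule intact. Their instrument is a \emph{shill}, an extra agent that obeys a
controller and that the others mistake for one of their own. Their main
theorem concerns the model of Vicsek \emph{et al.} \cite{Vicsek} without
noise: if the initial headings lie in $[0,\pi)$, one shill that observes all
agents and may jump freely can steer every heading to $\pi$. It does so by
always pulling the \emph{worst} agent, the one with the smallest heading. A
proof has to answer three questions.

(I) \textbf{\emph{Why does the smallest heading never decrease?}} A sum of
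vectors stays in any convex sector that contains them. We take this step from
\cite{HLG}.

(II) \textbf{\emph{How much of a pull survives after the shill has left?}} In
\cite{HLG} this is answered by identifying the least favorable configurations
of neighbors. That leads to a recursion of arctangents, and then to a case
analysis, because the function involved is not monotone. We measure the
\emph{sine} of each heading from a fixed reference direction. Sines are
components of unit vectors, so they add, and the bound comes from keeping one
term of a nonnegative sum. The same bound covers the pull itself and all
later steps.

(III) \textbf{\emph{Why does pulling one agent at a time move the whole
group?}} In \cite{HLG} an induction shows that a set of lagging agents is
empty after $n$ steps. We follow only one agent, chosen by the pigeonhole
principle to be the worst at two different times. Its gain between these
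times is exactly the gain of the smallest heading, so no other agent has to
be tracked.

The closest earlier argument is that of \cite{HLG}, which is the only earlier
proof of this theorem that we know. The window of $n$ steps and the idea that
a pulled agent keeps part of its gain both come from there. Estimates that
lose a fixed factor at each step are standard for linear averaging; see
Blondel \emph{et al.} \cite{BHOT} and Li and Wang \cite[Lemma 3.2]{LW}. The
nonlinear Vicsek rule has been studied through convexity by Moreau
\cite{Moreau} and through stochastic matrices by Hendrickx and Blondel
\cite{HB}. Sarlette and Sepulchre \cite{SS} describe it as a linear average
followed by projection to the circle, which is also our point of view. The
\emph{leader following} theorems of Jadbabaie \emph{et al.} \cite{JLM} and of
\cite{LW} assume linear averaging, a leader of fixed heading and a
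connectivity condition, so they do not apply directly. Han and Wang \cite{HW}
later analyzed a different control law, for a shill of bounded speed. The
contribution of this paper is the simpler treatment of (II) and (III). No
result from these works is needed in the proof.

Section II recalls the model. Section III states the control law and proves
the theorem. Section IV comments on the scope of the argument.

\section{Soft Control of the Vicsek Model}

The ordinary agents are labelled $1,\dots,n$ and the shill is labelled $0$.
At time $t=0,1,2,\dots$, agent $j$ has a position $x_j(t)\in\mathbb{R}^2$ and
a heading $\theta_j(t)\in[0,2\pi)$. Fix a radius $r\ge0$ and a speed
$v\ge0$, and write $e(\theta)=(\cos\theta,\sin\theta)$. For $1\le i\le n$ put
\[
N_i(t)=\{\,j\in\{0,\dots,n\}:\|x_j(t)-x_i(t)\|\le r\,\},
\qquad
S_i(t)=\sum_{j\in N_i(t)}e(\theta_j(t)).
\]
In particular $i\in N_i(t)$. Each ordinary agent turns to the direction of
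$S_i(t)$ and then moves:\footnote{For $v>0$ this is the direction of the sum
of the neighbors' velocities. Using unit vectors, as in formula (4) of
\cite{HLG}, also covers $v=0$.}
\begin{align}
e(\theta_i(t+1))&=S_i(t)/\|S_i(t)\|, \label{heading}\\
x_i(t+1)&=x_i(t)+v\,e(\theta_i(t+1)). \label{position}
\end{align}
Rule (\ref{heading}) requires $S_i(t)\ne0$, which will be checked below. The
position and heading of the shill are chosen by the controller at every step,
with full knowledge of the current state.

\section{The Case Study Revisited}

The task is to bring headings that start in $[0,\pi)$ to $\pi$. Let $s(t)$ be
a worst agent at time $t$, with ties broken arbitrarily, and write
\[
m(t)=\theta_{s(t)}(t)=\min_{1\le i\le n}\theta_i(t),
\qquad \Delta(t)=\pi-m(t).
\]
For a constant $\beta\in(0,\pi)$, the control law $u_\beta$ of \cite{HLG} is
\begin{equation}\label{law}
x_0(t)=x_{s(t)}(t),\qquad \theta_0(t)=m(t)+\min\{\beta,\Delta(t)\}.
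\end{equation}
Thus $0\in N_{s(t)}(t)$ at every time.

\medskip
\textbf{\emph{Theorem 1}} (Han, Li and Guo \cite{HLG}). Let $n\ge2$,
$r\ge0$, $v\ge0$ and $\beta\in(0,\pi)$. For all initial positions
$x_i(0)\in\mathbb{R}^2$ and headings $\theta_i(0)\in[0,\pi)$, $1\le i\le n$,
the system (\ref{heading})--(\ref{law}) is well defined,
$\lim_{t\to\infty}\Delta(t)=0$, and every heading tends to $\pi$.

\medskip
\textbf{\emph{Proof.}} Suppose the ordinary headings at time $t$ lie in
$[0,\pi)$. Since $\beta<\pi$, all $n+1$ headings lie in a closed subinterval
of $[m(t),\pi]$ of length less than $\pi$. A sum of unit vectors in the
corresponding sector is nonzero, lies in the sector, and lies on an edge only
if all its terms do. As $S_i(t)$ has a term of heading $\theta_i(t)<\pi$,
induction on $t$ shows that the system is well defined and that
\begin{equation}\label{mono}
0\le m(t)\le\theta_i(t+1)<\pi\qquad(1\le i\le n,\ t\ge0).
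\end{equation}
Hence $m$ is nondecreasing, and $\Delta(t)$ has a limit $\mu\ge0$.

Fix $t$. Two of the $n+1$ labels $s(t),\dots,s(t+n)$ coincide, say
\[
s(a)=s(b)=i,\qquad t\le a<b\le t+n.
\]
Apply Lemma 2 below to agent $i$, with $j=0$ at time $k=a$ and with $j=i$ at
the times $a<k<b$. These are at most $n$ steps. They start from
$\theta_0(a)-m(a)=\min\{\beta,\Delta(a)\}$ and end at
$\theta_i(b)-m(a)=m(b)-m(a)$, so
\begin{equation}\label{gain}
m(b)-m(a)\ \ge\ \sin\bigl(m(b)-m(a)\bigr)\ \ge\
\frac{\sin\bigl(\min\{\beta,\Delta(a)\}\bigr)}{(n+1)^n}.
\end{equation}
Let $t\to\infty$. Then $a,b\to\infty$, so the left side tends to $0$ and
$\sin(\min\{\beta,\mu\})=0$. Since $0<\beta<\pi$, this forces $\mu=0$. All
headings at time $t$ lie in $[\pi-\Delta(t),\pi]$, so they tend to $\pi$.
\hfill$\square$

\medskip
It remains to prove the one-step inequality, which uses only (\ref{mono})
from the proof above.

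\medskip
\textbf{\emph{Lemma 2.}} In the setting of Theorem 1, let $k\ge a\ge0$,
$1\le i\le n$ and $j\in N_i(k)$. Then
\[
\sin\bigl(\theta_i(k+1)-m(a)\bigr)\ \ge\
\frac{\sin\bigl(\theta_j(k)-m(a)\bigr)}{n+1}\ \ge\ 0.
\]

\textbf{\emph{Proof.}} The inner product of (\ref{heading}) with
$e(m(a)+\pi/2)$ reads
\[
\sin\bigl(\theta_i(k+1)-m(a)\bigr)
=\frac{1}{\|S_i(k)\|}\sum_{l\in N_i(k)}\sin\bigl(\theta_l(k)-m(a)\bigr).
\]
By (\ref{law}) and (\ref{mono}), $0\le m(a)\le m(k)\le\theta_l(k)\le\pi$ for
$0\le l\le n$, so every term is nonnegative. Keep the term $l=j$ and use
$\|S_i(k)\|\le n+1$. \hfill$\square$

\medskip
The proof of the theorem is now complete. Inequality (\ref{gain}) also gives
a rate.

\medskip
\textbf{\emph{Corollary 3.}} In the setting of Theorem 1, let
$c=\dfrac{\sin\beta}{\pi(n+1)^n}$. Then for all $t\ge0$,
\[
\Delta(t+n)\le(1-c)\,\Delta(t),
\qquad\text{and hence}\qquad
\Delta(t)\le(1-c)^{\lfloor t/n\rfloor}\Delta(0).
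\]

\textbf{\emph{Proof.}} For $0\le z\le\pi$ we have
$\sin(\min\{\beta,z\})\ge(z/\pi)\sin\beta$. This is immediate if
$z\ge\beta$, and for $z<\beta$ concavity gives $\sin z\ge(z/\beta)\sin\beta$.
So (\ref{gain}) implies $\Delta(a)-\Delta(b)\ge c\,\Delta(a)$. Since $\Delta$
is nonincreasing and $0<c<1$, we get
$\Delta(t+n)\le\Delta(b)\le(1-c)\Delta(a)\le(1-c)\Delta(t)$.
\hfill$\square$

\medskip
In particular, $\Delta(t)\ge\varepsilon>0$ implies
$\Delta(t+n)\le\Delta(t)-c\varepsilon$. This recovers the main lemma of Han,
Li and Guo \cite[Lemma 2]{HLG}, with the closed form $\delta=c\varepsilon$ in
place of their recursively defined constant.

\section{Concluding Remarks}

The positions entered the argument only through the two relations
$i\in N_i(t)$ and $0\in N_{s(t)}(t)$. With the same initial headings and the
same rule for $\theta_0$, Theorem 1 and Corollary 3 therefore hold for any
neighborhoods that satisfy these relations, symmetric or not. For example,
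the agents may have different radii, and the shill may stand anywhere in
sight of the worst agent.

The window of $n$ steps in Corollary 3 cannot be shortened in general. If
$r=v=0$ and the agents start at distinct positions with equal headings, only
one agent turns at each step, so $\Delta(n-1)=\Delta(0)$. We do not claim
that the constant $c$ is sharp. The proof ignores the symmetry and the
geometry of the neighborhoods, and we leave open how far they can improve the
rate.

\end{document}
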